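# One Random Bit per Step: Glorot Initialization at the Optimal Scale for Long-Range Linear Recurrences

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear recurrence of width $n$ with a Glorot weight matrix becomes unstable after about $\sqrt n$ steps. Bar et al. (2025) trace this to the reuse of one matrix. Guided by the Gumbel law of its spectral radius, they shrink the weights by a relative amount of order $\sqrt{\log n/n}$. We determine how far both scales can be improved. Keep the same matrix, but toss a coin before each step to decide whether to negate half of the hidden state. We prove that the infinite-time growth rate $\varrho$ of this recurrence satisfies $n(\varrho-1)\to\mathcal N(-1/2,1)$ in distribution for real weights, with a similar law for complex weights. A correction of order $1/n$ therefore gives stability with any prescribed probability below one. Signals then survive for order $n$ steps, and their log-energy converges to a Brownian motion with a random drift. Both orders are optimal. No centered Gaussian weights preserve a signal for more than order $n$ steps, and no linear use of one Glorot matrix has a stability window narrower than order $1/n$.

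## 1 Introduction

Linear recurrences are a basic component of long-range sequence models (Orvieto et al., 2023). Their standard dense initialization is the Glorot scheme (Glorot and Bengio, 2010), which preserves signal energy at infinite width and fixed length. Bar et al. (2025) showed that it fails on long sequences. The spectral radius typically exceeds one by about $\sqrt{\log n/(4n)}$, and instability sets in at length about $\sqrt n$. Their remedy divides the weights by a quantile of the spectral radius. This prevents explosion with the chosen probability, but it damps the signal on the time scale $\sqrt{n/\log n}$.

A network with a fresh matrix at every step keeps its signal for order $n$ steps. The gap between $\sqrt n$ and $n$ has been interpreted as the price of weight sharing. We show that it can be closed with the same shared matrix, no additional parameters, and one random bit per step.

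We prove the following results, for real and complex weights.

- **Exact law of the growth rate:** With random sign flips, the growth rate over infinite time has Gaussian fluctuations of order $1/n$. We find their mean and variance (Section 4).
- **Rescaling by $1+a/n$:** This law gives an explicit correction for each target probability of stability (Section 5).
- **Signal propagation for order $n$ steps:** We identify the limit of the signal at length $t=\tau n$ for every $\tau$. We also find the growth of the hidden-state energy, uniformly over all lengths (Section 6).
- **Matching lower bounds:** The horizon $n$ is optimal among all centered Gaussian weights, however they are correlated or shared. The window $1/n$ is optimal for a single Glorot matrix. With $b$ bits per step, our variance is within a factor $1/(1-2^{-b})$ of the lower bound (Section 7).

## 2 Related Work

**Powers of one matrix.** Rider (2003) and Rider and Sinclair (2014) proved the Gumbel law used by Bar et al. For complex weights, Seleznova (2026) computed the mean signal energy exactly. It tends to $(2/c^2)\sinh(c^2/2)$ at length $c\sqrt n$. Seleznova and Dörnemann (2026) analyzed higher moments and showed that this amplification is typical. The scale $\sqrt n$ is thus sharp for the unmodified recurrence.

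**Products of independent matrices.** With a fresh Gaussian matrix at each step, rotation invariance gives the growth rate explicitly (Cohen and Newman, 1984). Hanin and Nica (2020) proved log-normal limits when depth is proportional to width. Our recurrence draws from a fixed finite set of matrices, so rotation invariance is unavailable. Growth rates of such products are in general hard even to approximate (Tsitsiklis and Blondel, 1997).

**Words in random matrices.** Dubach and Peled (2021) developed the genus expansion for fixed words in Gaussian matrices, including Gaussian fluctuations of traces. Our short-time estimates follow that method. To pass to infinite time, we prove a spectral gap for averaged tensor powers. This step is inspired by the trace-method analysis of quantum expanders (Hastings, 2007; Hastings and Harrow, 2009). We know of no earlier limit law for the growth rate of a random product of finitely many fixed, large Gaussian matrices.

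**Other borrowed ideas.** Random signs decorrelate reuses of one Gaussian matrix in Flipout (Wen et al., 2018). Our lower bound combines adaptive Gaussian conditioning, as in Bolthausen (2014), with a scaling argument in the spirit of Chatterjee (2019).

## 3 Problem Setup

### 3.1 Glorot Initialization

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$. The matrix $W\in\mathbb F^{n\times n}$ has i.i.d. centered Gaussian entries of variance $1/n$, circularly symmetric in the complex case. Set
$$v=2\ \text{ if }\mathbb F=\mathbb R,\qquad v=1\ \text{ if }\mathbb F=\mathbb C .$$
The inputs $x,x_1,x_2,\dots$ are independent $\mathcal N_{\mathbb F}(0,I/n)$ vectors, independent of $W$. Thus $\mathbb E\|x\|^2=1$.

### 3.2 Recurrent Layer with Sign Flips

Fix $q=2^b\ge2$, and let $n\to\infty$ through multiples of $q$. Split the coordinates into $q$ equal groups labeled by $u\in\mathbb Z_2^b$. For $a\in\mathbb Z_2^b$, let the diagonal matrix $D_a$ multiply group $u$ by $(-1)^{a\cdot u}$. Then
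$$D_aD_{a'}=D_{a+a'},\qquad \operatorname{Tr}D_a=n\,\mathbf 1\{a=0\}.$$
The *schedule* $s=(s_1,s_2,\dots)$ consists of i.i.d. uniform *letters* from $\mathbb Z_2^b$, independent of everything else. We study
$$h_t=WD_{s_t}h_{t-1}+x_t,\quad h_0=0,\qquad P_t:=WD_{s_t}\cdots WD_{s_1}.$$
For $q=2$, each step either leaves the state alone or negates half of it before applying $W$. The excluded case $q=1$ is the model of Bar et al. We write
$$\kappa=\frac q{q-1}.$$

### 3.3 Growth Rate

For fixed invertible $W$, the theorem of Furstenberg and Kesten (1960) gives a constant $\varrho(W)$ such that, for almost every schedule,
$$\log\varrho(W)=\lim_{t\to\infty}\tfrac1t\log\|P_t\|=\lim_{t\to\infty}\tfrac1t\,\mathbb E_s\log\|P_t\| .$$
Without flips, $\varrho$ is the spectral radius. It plays the same role here. If $\varrho<1$, the time-reversed series for $h_t$ converges almost surely, so $h_t$ has a limiting distribution. If $\varrho>1$, the conditional covariance of $h_t$ given the schedule grows exponentially.

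## 4 Growth Rate Deviations under Sign Flips

Our main result replaces the Gumbel law. Time tends to infinity before the width does, so $W$ is reused infinitely often.

**Theorem 4.1 (Growth rate).** *As $n\to\infty$,*
$$n\bigl(\varrho(W)-1\bigr)\xrightarrow{\ d\ }\mathcal N\Bigl(-\frac v4,\ \frac{v\kappa}4\Bigr).$$

All proofs are in Appendix A. The mean $-v/4$ is the value for a fresh matrix at every step. Weight sharing adds only a centered Gaussian term.

In the proof, stretches of $\ell$ steps contribute $vq^{1-\ell}/4$ to the variance. The factor $q^{1-\ell}$ is the probability that two such stretches see the same flips. The sum over $\ell$ converges for every $q\ge2$ and diverges for $q=1$.

## 5 Rescaled Glorot Initialization at Scale $1/n$

Let $\Phi$ be the standard normal distribution function. Since $\varrho(cW)=c\varrho(W)$ for $c>0$, Theorem 4.1 gives the following.

**Corollary 5.1.** *For $p\in(0,1)$, put*
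$$a_p=\frac{\sqrt{v\kappa}}2\,\Phi^{-1}(p)-\frac v4,\qquad W^{\rm rescaled}=\frac{W}{1+a_p/n}.$$
*Then $\mathbb P\bigl(\varrho(W^{\rm rescaled})<1\bigr)\to p$.*

**Size of the correction.** For real weights and one bit per step, $a_p=\Phi^{-1}(p)-1/2$. Even the unscaled matrix is stable with limiting probability $\Phi(1/2)\approx0.69$. Without flips, that probability tends to zero. The level $p\approx0.86$ chosen by Bar et al. gives $a_p\approx0.58$. At $n=500$, their formula divides the weights by about $1.05$, and ours by about $1.001$.

## 6 Hidden States with Long Sequences

A useful initialization must also retain its input. The next theorem shows that the random variable
$$Z_n:=2n\log\varrho(W)+\frac v2$$
governs signal propagation. By Theorem 4.1, it converges in distribution to $Z\sim\mathcal N(0,v\kappa)$.

**Theorem 6.1 (Signal propagation).** *There are sets $\mathcal A_n$ with $\mathbb P(W\in\mathcal A_n)\to1$ such that the following holds along every sequence of matrices $W\in\mathcal A_n$.*

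*(i) With $B$ a standard Brownian motion,*
$$\Bigl(\log\|P_{\lfloor\tau n\rfloor}x\|^2-\bigl(Z_n-\tfrac v2\bigr)\tau\Bigr)_{\tau\ge0}\xrightarrow{\ d\ }\bigl(\sqrt v\,B_\tau\bigr)_{\tau\ge0}$$
*in the Skorokhod topology.*

*(ii) Uniformly over all $t\ge0$,*
$$\mathbb E\bigl[\|P_tx\|^2\mid W\bigr]=\exp\Bigl(\bigl(Z_n+o(1)\bigr)\frac tn+o(1)\Bigr).$$

The inputs are independent and centered, so $\mathbb E[\|h_t\|^2\mid W]=\sum_{k<t}\mathbb E[\|P_kx\|^2\mid W]$. This gives three regimes.

**Length $t=o(n)$.** The infinite-width predictions hold. Both $\|P_tx\|^2$ and $\mathbb E[\|h_t\|^2\mid W]/t$ tend to one in probability.

**Length $t=\lfloor\tau n\rfloor$.** The signal remains of order one, and
$$\log\|P_tx\|^2\xrightarrow{d}\mathcal N\Bigl(-\frac{v\tau}2,\ v(\tau+\kappa\tau^2)\Bigr),\qquad \frac1n\mathbb E\bigl[\|h_t\|^2\mid W\bigr]\xrightarrow{d}\frac{e^{Z\tau}-1}{Z}.$$

**Unbounded length.** Dividing $W$ by $1+a/n$ replaces $Z$ by $Z-2a$. The mean hidden-state energy, given $W$, is then bounded for all time with probability tending to $\mathbb P(Z<2a)$. Signals still survive for order $n$ steps.

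## 7 Lower Bounds for Gaussian Recurrences

We now allow any $n\times n$ matrices $A_1,A_2,\dots$ over $\mathbb F$ that are real-linear functions of a standard Gaussian vector $z\in\mathbb R^d$. The linear maps and the input $x$ may be random, provided they are independent of $z$. This covers arbitrary variance profiles, correlations, gains, masks and sharing patterns. A single Glorot matrix corresponds to $d=2n^2/v$.

**Theorem 7.1 (Optimality).**

*(i) For every $t\ge1$, $c>0$ and $K>1$,*
$$\mathbb P\bigl(c/K\le\|A_t\cdots A_1x\|^2\le cK\bigr)\le\sqrt{n/t}\,\log K .$$

*(ii) Suppose that $d=2n^2/v$ and that $\varrho=\limsup_t\|A_t\cdots A_1\|^{1/t}$ is almost surely positive and finite. Then $\mathbb P(\log\varrho\in J)\le n|J|$ for every interval $J$. Moreover, $n\log\varrho$ is the sum of two independent variables, one of which converges in distribution to $\mathcal N(0,v/4)$.*

By (i), no centered Gaussian design keeps a signal in a bounded range once $t\gg n$. By (ii), the variance $v\kappa/4$ in Theorem 4.1 cannot be lowered below $v/4$. It is within a factor of two of this bound for one bit per step, and approaches the bound as $b$ grows.

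## 8 Conclusion

One random bit per step extends the horizon of a shared Glorot matrix from $\sqrt n$ to $n$. It reduces the required rescaling from order $\sqrt{\log n/n}$ to order $1/n$, and turns the Gumbel law into a Gaussian law. The lower bounds show that the horizon and the width of the stability window are optimal in order.

**Limitations and Future Work.** The flipped recurrence is time-varying, so it has no single convolution kernel. Our limit theorems are asymptotic and concern initialization only, and we report no experiments. They describe typical inputs and do not assert that $P_t$ is close to an isometry. The lower bounds do not apply to orthogonal weights or weights with nonzero mean. The law of the growth rate under deterministic aperiodic schedules remains open.

## A Proofs

We first compute moments of short products applied to a Gaussian input (A.1–A.2). We then show that the same estimates hold after a short delay from *every* starting vector (A.3–A.5). This uniformity lets us iterate them forever with $W$ fixed (A.6).

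"With high probability" (w.h.p.) means with probability tending to one. Write $X_t=\|P_tx\|^2$, and let $\langle\cdot\rangle$ denote expectation over $s$ and $x$ with $W$ fixed. Constants may depend on $q$ and on fixed moment orders.

### A.1 Diagram Expansion

Take $2m$ copies $P^{(j)}$ of $P_t$, called *strands*. They share $W$ but may have different schedules. In the complex case, half of them are conjugated entrywise. For perfect matchings $\alpha,\omega$ of the strands, let
$$\Gamma_{\alpha\omega}=\sum\prod_{j=1}^{2m}P^{(j)}_{i_jk_j},$$
where the column indices $k_j$ agree on pairs of $\alpha$ and the row indices $i_j$ agree on pairs of $\omega$. This is a product of traces. Averaging a product of $m$ factors $X_t$ over the inputs gives $n^{-m}\sum_\alpha\Gamma_{\alpha\omega}$. Here $\omega$ pairs the two strands of each factor, and $\alpha$ ranges over the Wick pairings of the inputs.

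Give each strand *steps* $0,\dots,t+1$ and *sites* $0,\dots,t$, with site $k$ between steps $k$ and $k+1$. Steps $1,\dots,t$ are the factors $W$. Site $k<t$ carries the letter $s_{k+1}$, and site $t$ carries $0$.

A *diagram* matches the steps $0$ by $\alpha$, the steps $t+1$ by $\omega$, and the factors $W$ by a Wick pairing. In the complex case, a Wick pairing joins conjugated to unconjugated factors. Two matched steps *link* the sites on their left and link the sites on their right, where these exist. The links form loops of even lengths $2d$.

The *excess* of the diagram is $\chi=\sum_{\rm loops}(d-1)$, so there are $m(t+1)-\chi$ loops. The diagram is *balanced* if the letters on every loop sum to zero. Each loop contributes the trace of its sign matrices, and each of the $mt$ Wick pairs contributes $1/n$. Hence
$$\mathbb E_W\Gamma_{\alpha\omega}=n^m\sum_{\text{balanced diagrams}}n^{-\chi}.\tag{1}$$

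Call a site a *cut* if its loop has $d\ge2$. There are at most $4\chi$ cuts. They divide the strands into *segments* of consecutive steps. Across a site that is not a cut, consecutive steps have consecutive partners. The diagram therefore matches each segment to another by a translation. We call such a pair of segments a *block*.

A block is *initial* if it contains steps $0$, *terminal* if it contains steps $t+1$, and *interior* otherwise. The two segments of an initial or terminal block occupy the same times. In a balanced diagram, the two segments of any block carry the same letters at their inner sites.

A diagram is determined by its cuts and the matching of its interior segments. There are thus at most $(Ct)^{4\chi}(Ct)^{2\chi}$ diagrams of excess $\chi$. For fixed $m,\chi_0$ and $1\le t\le2n^{1/100}$, this gives
$$\sum_{\text{diagrams with }\chi\ge\chi_0}n^{-\chi}=O\bigl((t^6/n)^{\chi_0}\bigr).\tag{2}$$

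Suppose $\Gamma_{\alpha\omega}$ is a product of $f$ traces. A diagram glues the corresponding $f$ polygons into a closed surface with $mt$ edges and one vertex per loop. If the surface is connected, its Euler characteristic is at most two, so
$$\chi\ge m+f-2.\tag{3}$$

### A.2 Short Products

**Lemma A.1.** *Let $1\le t\le2n^{1/100}$ and fix $m$.*

*(a) If $m$ is even, $\mathbb E(X_t-1)^m=O\bigl((t^3/\sqrt n)^m\bigr)$.*

*(b) $\mathbb E\|P_t\|^{2m}=O(nt^{6m})$.*

*(c) If $t\to\infty$, then $\frac nt\langle(X_t-1)^2\rangle\to v$ in probability.*

*(d) If $t\to\infty$, then $\frac nt(\langle X_t\rangle-1)\to\mathcal N(0,v\kappa)$ in distribution.*

*Proof.* (a) An uncut strand is matched entirely to its $\omega$-partner, and this pair contributes a factor one. By inclusion–exclusion, subtracting one from each $X_t$ leaves exactly the diagrams in which every strand is cut. These have $4\chi\ge2m$. Apply (2).

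(b) Bound $\|P_t\|^{2m}$ by $\operatorname{Tr}(P_t^*P_t)^m$. Here (3) gives $\chi\ge m-1$. Apply (1) and (2).

(c) The mean involves four strands, all cut. If $\chi=1$, each strand has one cut and the four cuts form one loop. They therefore occur at a common time, and $\alpha\ne\omega$. There are $t+1$ choices of time and $v$ choices of $\alpha$, all giving balanced diagrams. The mean is $v(t+1)/n+O(t^{12}/n^2)$.

For the variance over $W$, take two independent copies of $(s,x)$. This gives eight strands, all cut. Diagrams with no block joining the copies sum to the square of the mean. A joining block is interior, so it requires at least ten cuts in total, and then $\chi\ge3$. The variance is $O(t^{18}/n^3)=o(t^2/n^2)$.

(d) We have $n\langle X_t\rangle=\mathbb E_s\operatorname{Tr}P_t^*P_t$. Its $m$-th cumulant is the connected part of (1), with $\alpha=\omega$, averaged over an independent schedule for each trace. By (3), $\chi\ge2m-2$. For $m\ge3$, the cumulant is therefore $O(n^{2-m}t^{12(m-1)})=o(1)$.

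For $m=1,2$, we use the following observation. The two strands of one trace share their initial and terminal blocks, so their interior segments have the same total length.

If $m=1$ and $\chi=1$, there are two interior segments. They must lie on different strands at the same times. The strands are then matched step by step and have no cuts, a contradiction. So the mean is $n+O(t^{12}/n)$.

If $m=2$, $\chi=2$ and the diagram is connected, some interior block joins the two traces. By the observation, all four strands have an interior segment. There are at most eight cuts, so each strand has exactly one. The diagram is specified by the common length $\ell$ of these segments, a starting time in each trace, and one of $v$ matchings between the traces.

Conversely, each such choice has $\chi=2$. Its two long loops are automatically balanced. The other loops are balanced exactly when the $\ell-1$ inner letters agree, which has probability $q^{1-\ell}$. The variance is therefore
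$$v\sum_{\ell=1}^t(t-\ell+1)^2q^{1-\ell}+O(t^{18}/n)=(v\kappa+o(1))\,t^2 .$$
Convergence of the cumulants proves (d). ∎

### A.3 Forgetting the Initial State

For a vector or matrix $A$, write $A^{[r]}=(A\otimes\bar A)^{\otimes r}$. Let $S$ be the orthogonal projection that averages over permutations of the $2r$ tensor factors. In the complex case, use only permutations that preserve the set of conjugated factors. Then $S$ fixes $y^{[r]}$ for vectors $y$ and commutes with $A^{[r]}$ for matrices $A$. Put
$$M_t=\mathbb E_s\bigl[P_t^{[r]}\bigr]S=M_1^t .$$
We show that this operator quickly becomes close to rank one. Let $\sigma_1\ge\sigma_2$ denote the two largest singular values.

**Lemma A.2.** *Fix $r$, and let $N=\lceil C\log n\rceil$ for a sufficiently large constant $C$. Then w.h.p. $\sigma_1(M_N)\sigma_2(M_N)\le n^{-1/4}$.*

*Proof.* Define $\widetilde M$ like $M_N$, but replace $W$ at step $\lceil N/2\rceil$ by an independent copy $G$, and average over $G$ too. By Wick's formula, $\mathbb EG^{[r]}=n^{-r}\sum_\pi e_\pi e_\pi^*$, where $e_\pi$ is the tensor of Kronecker deltas of the pairing $\pi$. The vector $Se_\pi$ does not depend on $\pi$. So $\mathbb E[G^{[r]}]S$ has rank one, and $\widetilde M$ has rank at most one. We claim that
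$$\mathbb E\|M_N\|_F^2\le(\log n)^{O(1)},\qquad \mathbb E\|M_N-\widetilde M\|_F^2\le\frac{(\log n)^{O(1)}}n.\tag{4}$$
Markov's inequality then gives $\sigma_1\le n^{1/12}$ and $\sigma_2\le n^{-1/3}$ w.h.p., proving the lemma.

**Reduction to diagrams.** Each Frobenius inner product in (4) is an average of terms $\Gamma_{\alpha\omega}$ with $m=2r$. There are $2r$ strands with a schedule $s$ and $2r$ with an independent schedule $s'$. Both $\alpha$ and $\omega$ pair $s$-strands with $s'$-strands. Using $\widetilde M$ on one side has one effect on (1): the middle steps on that side must be matched among themselves.

Let $\ell=\lfloor N/(100r)\rfloor$. Call $(s,s')$ *generic* if no word of length $\ell$ occurs at two different places in the two schedules. This fails with probability at most $4N^2q^{-\ell}\le n^{-2r-1}$ when $C$ is large. By (2), non-generic schedules contribute $O(1/n)$ to each inner product. Diagrams with $\chi>2r$ contribute $(\log n)^{O(1)}/n$.

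Now take generic schedules and a balanced diagram with $\chi\le2r$. Call a block *straight* if its segments occupy the same times and lie on the same side (both $s$ or both $s'$). By genericity, the segments of any other block have at most $\ell+1$ steps. This includes all initial and terminal blocks. We will show that $\chi=2r$ and that the middle steps lie in straight blocks.

**Rewiring.** Start from the graph of links between cuts. Call a link *left* or *right* according to which ends of a block it joins. Process the non-straight interior blocks one at a time. For each, delete its two links and instead join the two ends of each of its segments.

Every cut retains one edge for the segment ending there and one for the segment starting there. The graph thus remains a union of cycles, and each cycle has equally many left and right links, say $d$ of each. We have $d\ge1$, because the new edges run along strands and cannot form a cycle alone. Call $d-1$ the excess of the cycle.

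Each rewiring lowers $\sum d$ by one. If it merges two cycles, their excesses add. Otherwise the number of cycles does not decrease, and the total excess strictly drops. The final total excess is therefore at most $\chi$. If it equals $\chi$, all rewirings were merges, and every final cycle has positive excess.

**Locating the cuts.** A final cycle has at most $8r$ edges. Its links preserve time, and its other edges change time by at most $\ell+1$. For large $N$, we have $(8r+1)(\ell+1)<N/3$. So a cycle containing the link of an initial block stays in the first third of the time axis. A cycle containing the link of a terminal block stays in the last third.

Only these two kinds of link change sides. A cycle containing $j>0$ initial links therefore has $j$ even. They are all right links, so its excess is at least $j-1\ge j/2$. The same holds for terminal links. There are $2r$ links of each kind, so these cycles have total excess at least $2r$.

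It follows that $\chi=2r$ and that there are no other cycles. Hence there are no cuts in the middle third, and the blocks through the middle step are straight.

Such diagrams appear with equal weights in all the inner products, so they cancel in $\|M_N-\widetilde M\|_F^2$. By (2), they contribute $(\log n)^{O(1)}$ to $\mathbb E\|M_N\|_F^2$. This proves (4). ∎

### A.4 Every Initial State Retains Energy

Let $Y_t=\mathbb E_sP_t^*P_t$.

**Lemma A.3.** *For fixed $C,\delta>0$, w.h.p. $\lambda_{\min}(Y_t)\ge n^{-\delta}$ for all $t\le C\log n$.*

We use two published results.

- *Strong convergence* (Haagerup and Thorbjørnsen, 2005; Schultz, 2005). Take a fixed self-adjoint polynomial in independent complex or real Glorot matrices and their adjoints. Its empirical spectral distribution has a deterministic, compactly supported limit. Its extreme eigenvalues converge in probability to the endpoints of that support.
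- *Rectangular Gaussian matrices* (Bai and Yin, 1993). A Gaussian matrix with dimensions asymptotic to $\theta n$ and $\theta'n$, and entry variance $1/n$, has least nonzero singular value converging to $|\sqrt\theta-\sqrt{\theta'}|$.

*Proof.* Conditioning on the first $t$ letters gives $\lambda_{\min}(Y_{t+t'})\ge\lambda_{\min}(Y_t)\lambda_{\min}(Y_{t'})$. It suffices to find $c\in(0,1)$ such that $\lambda_{\min}(Y_k)\ge c$ w.h.p. for each fixed $k$. Then $\lambda_{\min}(Y_t)\ge c^{t/k+1}$, and we take $k$ large.

Let $\widehat Y_k$ be the analogue of $Y_k$ with an independent Glorot matrix at each step. Averaging over the first flip retains only the $q$ diagonal blocks. So $\widehat Y_0=I$, and $\widehat Y_{k+1}$ is distributed as the block-diagonal part of $G^*\widehat Y_kG$, with $G$ independent of $\widehat Y_k$. The diagonal blocks of $Y_k$ and $\widehat Y_k$ are polynomials in independent Gaussian matrices of size $n/q$, so strong convergence applies.

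The two matrices have the same limiting spectral law $\mu_k$. Indeed, the limit of $\frac1n\mathbb E\operatorname{Tr}Y_k^m$ keeps only spherical gluings. These are non-crossing pairings of factors $W$ with factors $W^*$. Each matched pair encloses equally many factors of the two kinds, which forces its factors to have the same time index. These are precisely the limiting diagrams for $\widehat Y_k$. It therefore suffices to bound $\lambda_{\min}(\widehat Y_k)$.

By Wick's formula, $\mu_k$ has mean one, and its second moment satisfies $m_2(k+1)=1+m_2(k)/q$. Thus $m_2(k)\le2$. The Paley–Zygmund inequality gives $\mu_k((0.1,\infty))\ge0.405$. Hence w.h.p. $\widehat Y_k\succeq0.1\,\Pi$ for a projection $\Pi$ of rank $\lfloor0.4n\rfloor$.

Suppose more generally that $\widehat Y_k\succeq c'\Pi$, where $\Pi$ has rank $(\theta+o(1))n$ and $q\theta\ne1$. Apply the rectangular estimate to each diagonal block of $G^*\Pi G$. It shows that w.h.p.
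$$\widehat Y_{k+1}\succeq\tfrac12c'\bigl(\sqrt\theta-q^{-1/2}\bigr)^2\,\Pi',$$
where $\Pi'=I$ if $q\theta>1$, and otherwise $\Pi'$ is a projection of rank $(q\theta+o(1))n$.

Starting from $\theta=0.4$, two applications give $\widehat Y_{k+2}\succeq cI$, with $c$ independent of $k$. For $\widehat Y_1$, start from $\theta=1$. ∎

### A.5 Estimates from an Arbitrary State

Fix
$$\delta=10^{-4},\qquad R=20/\delta,\qquad t_0=\lceil n^{4\delta}\rceil,\qquad T=\lfloor n^{1/100}\rfloor,\qquad\eta=n^{-1/2+15\delta}.$$
Note that $\eta=o(\sqrt{T/n})$. Choose $N$ so that Lemma A.2 holds for $r\in\{1,2,R\}$, and set $L=16RN=O(\log n)$. Define
$$\zeta_n=\frac nT\langle X_{L+T}-X_L\rangle .$$
Lemma A.1(d), applied at $L+T$ and at $L=o(T)$, gives $\zeta_n\to\mathcal N(0,v\kappa)$ in distribution.

For a unit vector $y$, put $y_t=P_ty$ and $\Lambda_t=\log\|y_t\|^2$. The symbols $\mathbb P_y$ and $\mathbb E_y$ refer to the schedule alone. W.h.p., the following hold for all unit $y$ and $r\in\{1,2,R\}$.

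- **(G1)** The singular values of $W$ lie in $[n^{-2},3]$.
- **(G2)** $\langle(X_t-1)^R\rangle\le n(t^3/\sqrt n)^R$ for $1\le t\le2T$. In particular, $\langle X_t^r\rangle=1+O(n^{-1/4})$ for these $t$.
- **(G3)** $|\zeta_n|\le n^\delta$ and $\langle(X_{L+T}-X_L)^2\rangle=(v+o(1))T/n$.
- **(G4)** $\mathbb E_y\|y_L\|^2\ge n^{-\delta}$ and $\mathbb E_y\|y_L\|^{2r}\le n^\delta$.
- **(G5)** For $1\le k\le T$,
$$\mathbb E_y\bigl(\|y_{L+k}\|^2-\|y_L\|^2\bigr)^r=\frac{\mathbb E_y\|y_L\|^{2r}}{\langle X_L^r\rangle}\bigl\langle(X_{L+k}-X_L)^r\bigr\rangle+O(n^{-R}).$$

Property (G1) is standard (Edelman, 1988). Property (G2) follows from Lemma A.1(a), Markov's inequality and a union bound. Property (G3) follows from parts (c) and (d) and the triangle inequality in $L^2$. For (G4), use Lemma A.3 and Lemma A.1(b) with $m$ much larger than $R/\delta$.

To prove (G5), note that $\sigma_1\sigma_2$ is submultiplicative, so $\sigma_1(M_L)\sigma_2(M_L)\le n^{-4R}$. Take the vectors $w_1=y^{[r]}$ and $w_2=\mathbb Ex^{[r]}$, both of norm $O(1)$. The tensors $I^{\otimes r}$ and $\mathbb E_s(P_k^*P_k-I)^{\otimes r}$ define linear functionals with
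$$\phi_1(z^{[r]})=\|z\|^{2r},\qquad\phi_2(z^{[r]})=\mathbb E_s\bigl(\|P_kz\|^2-\|z\|^2\bigr)^r .$$
Their norms are $n^{r/2}$ and at most $n^r\langle(X_k+1)^r\rangle=O(n^r)$. The determinant of the $2\times2$ matrix $(\phi_i(M_Lw_j))_{i,j}$ is bounded in modulus by $\sigma_1\sigma_2$ times the four norms, so it is $O(n^{-R})$. Dividing by $\phi_1(M_Lw_2)=\langle X_L^r\rangle$ gives (G5).

Let $\mathcal A_n$ be the set of matrices satisfying (G1)–(G5), with a fixed, sufficiently slow rate in (G3).

**Lemma A.4.** *The following hold uniformly over $W\in\mathcal A_n$, unit vectors $y$, and the indicated times $u$.*

*(a) For $u\ge t_0$,*
$$\mathbb P_y\Bigl(\max_{0\le k\le t_0}|\Lambda_{u+k}-\Lambda_u|>\eta\Bigr)\le n^{-10}.$$

*(b) For $u\ge2t_0$, the increment $\Delta=\Lambda_{u+T}-\Lambda_u$ satisfies*
$$\mathbb E_y\Delta=\Bigl(\zeta_n-\frac v2+o(1)\Bigr)\frac Tn,\qquad\mathbb E_y\Delta^2=(v+o(1))\frac Tn .$$

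*Proof.* (a) By the Markov property, we may take $u=t_0$. For $1\le i\le t_0/L$, call trial $i$ *successful* if
$$\|y_{iL}\|^2\ge\tfrac12n^{-\delta}\|y_{(i-1)L}\|^2 .$$
By (G4) and the Paley–Zygmund inequality, each trial succeeds with conditional probability at least $n^{-3\delta}/4$. The probability that all trials fail is smaller than any power of $1/n$.

Next use (G5) with $r=R$, together with (G2), (G4) and Markov's inequality. For each $i$ and each $1\le k\le2t_0$, the bound
$$\bigl|\|y_{iL+k}\|^2-\|y_{iL}\|^2\bigr|\le n^{-1/2+13\delta}\|y_{(i-1)L}\|^2$$
fails with probability $O(n^{1+\delta-\delta R})=O(n^{-18})$.

Suppose all these bounds hold and trial $i$ succeeds. Then $\|y_t\|^2/\|y_{iL}\|^2=1+O(n^{-1/2+14\delta})$ throughout $[iL,iL+2t_0]$. This interval contains $[t_0,2t_0]$. A union bound proves (a).

(b) Set
$$U=\frac{\|y_u\|^2}{\|y_{u-L}\|^2},\qquad V=\frac{\|y_{u+T}\|^2-\|y_u\|^2}{\|y_{u-L}\|^2}=U(e^\Delta-1).$$
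By (a), outside an event of probability at most $n^{-9}$, we have $U=1+O(\eta)$ and $|\Delta|\le T\eta=o(1)$.

On the whole probability space, (G1) gives $|\Delta|=O(T\log n)$. Conditioning at time $u-L$ and using (G2), (G4) and (G5) gives $\mathbb E_yU^R\le n^\delta$ and $\mathbb E_yV^R\le1$. By Cauchy–Schwarz, the exceptional event contributes $O(n^{-4})$ to the first two moments of $U$, $V$ and $\Delta$. In particular, $\mathbb E_yU^r=1+O(\eta)$ for $r=1,2$.

Apply (G5) at time $u-L$ with $k=T$ and $r=1,2$, and average. By (G2) and (G3),
$$\mathbb E_yV=(\zeta_n+o(1))\frac Tn,\qquad\mathbb E_yV^2=(v+o(1))\frac Tn .$$
Outside the exceptional event,
$$V^2=(1+o(1))\Delta^2,\qquad V=\Delta+\bigl(\tfrac12+o(1)\bigr)\Delta^2+O(\eta|\Delta|).$$
The first relation gives $\mathbb E_y\Delta^2$. The second then gives $\mathbb E_y\Delta$, because $\eta\,\mathbb E_y|\Delta|=O(\eta\sqrt{T/n})=o(T/n)$. ∎

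### A.6 Growth Rate and Signal Propagation (Theorems 4.1 and 6.1)

Fix $W\in\mathcal A_n$, and now write $\Lambda_t=\log X_t$. Lemma A.4 applies to its increments conditionally on $x$.

**Proof of Theorem 4.1.** If $e$ is a top right singular vector of $P_t$, then
$$\|P_t\|\,|e^*x|\le\|P_tx\|\le\|P_t\|\,\|x\| .$$
Hence $\langle\Lambda_t\rangle=2\,\mathbb E_s\log\|P_t\|+O(\log n)$, uniformly in $t$. Sum Lemma A.4(b) over consecutive intervals of length $T$, and let $t\to\infty$ with $n$ fixed. This gives
$$2n\log\varrho(W)=\zeta_n-\frac v2+o(1),\tag{5}$$
uniformly on $\mathcal A_n$. The theorem follows from the limit law of $\zeta_n$. Equation (5) also says that $Z_n=\zeta_n+o(1)$. ∎

**Proof of Theorem 6.1(i).** Work on a bounded interval of $\tau$. Put $u_j=2t_0+jT$, and let $\mathcal F_j$ be generated by $x$ and the first $u_j$ letters. Set
$$\Delta_j=\Lambda_{u_{j+1}}-\Lambda_{u_j},\qquad b_j=\mathbb E[\Delta_j\mid\mathcal F_j].$$
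Let $\Delta_j'$ be the same increment delayed by $2t_0$ steps. Lemma A.4(a) and (G1) give
$$\|\Delta_j-\Delta_j'\|_{L^2}=O(\eta)=o(\sqrt{T/n}),\qquad\|\Delta_j\|_{L^4}=O(T\eta).$$
Lemma A.4(b) applies to $\Delta_j'$ conditionally on $\mathcal F_j$. It follows that $\|b_j\|_{L^2}=o(\sqrt{T/n})$. It also follows that the conditional variance of $\Delta_j$ equals $vT/n$, up to an error $o(T/n)$ in $L^1$.

We use the martingale invariance principle (Durrett and Resnick, 1978). A martingale converges to $\sqrt vB$ if its conditional variances up to each time $\tau$ sum to $v\tau+o(1)$ in probability and the fourth moments of its increments sum to $o(1)$. The differences $\Delta_j-b_j$ satisfy both conditions, since $(n/T)(T\eta)^4\to0$.

The variables $b_j-\mathbb E[b_j\mid\mathcal F_{j-1}]$ are also martingale differences, with total variance $o(1)$. Their partial sums vanish uniformly by Doob's inequality. Since $T\ge2t_0$, Lemma A.4(b) and (5) give
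$$\mathbb E[b_j\mid\mathcal F_{j-1}]=\mathbb E[\Delta_j\mid\mathcal F_{j-1}]=\Bigl(Z_n-\frac v2+o(1)\Bigr)\frac Tn\qquad(j\ge1).$$
These terms sum to the stated drift.

Finally, (G2) gives $\max_{t\le u_1}|\Lambda_t|\to0$ in probability. By Lemma A.4(a), w.h.p. the oscillation within every later interval is $O(T\eta)=o(1)$. ∎

**Proof of Theorem 6.1(ii).** Apply (G5) with $r=1$ to $y=P_ux/\|P_ux\|$. The lower bound in (G4) turns the error into a relative error. Multiplying by $X_u$ and averaging gives
$$\frac{\langle X_{u+L+k}\rangle}{\langle X_{u+L}\rangle}=\frac{\langle X_{L+k}\rangle}{\langle X_L\rangle}+O(n^{\delta-R})\qquad(u\ge0,\ 1\le k\le T).$$
By (G2), this ratio is $1+o(1)$. For $k=T$, (G2) and (G3) show that it equals $\exp((\zeta_n+o(1))T/n)$. Multiply over full intervals and one remainder. Then use (5) and the fact that $\langle X_t\rangle=1+o(1)$ for $t\le L$. ∎

### A.7 Optimality (Theorem 7.1)

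Stirling's lower bound shows that the density of $\log\chi_m^2$ is at most
$$\frac{(m/2)^{m/2}e^{-m/2}}{\Gamma(m/2)}\le\sqrt{\frac m{4\pi}}.\tag{6}$$

**Proof of (i).** Condition on $x$ and the linear maps. Put $y_k=A_k\cdots A_1x$ and $m=\min(d,2nt/v)$. We construct orthonormal vectors $e_1,\dots,e_m\in\mathbb R^d$ adaptively and read $\xi_i=e_i^\top z$.

Once $y_{k-1}$ is known, the real coordinates of $z'\mapsto A_k(z')y_{k-1}$ are $2n/v$ known linear functionals. Apply Gram–Schmidt to them against the earlier $e_i$, discarding dependent ones. The new readings, together with the old ones, determine $y_k$. After step $t$, extend the list to $m$ vectors by applying Gram–Schmidt to the standard basis.

Each $e_i$ is determined by earlier readings and is orthogonal to the earlier vectors. Thus $\xi$ is standard Gaussian in $\mathbb R^m$. Replacing $z$ by $\lambda z$ with $\lambda>0$ leaves the $e_i$ unchanged, multiplies $\xi$ by $\lambda$, and multiplies $y_t$ by $\lambda^t$. Hence
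$$\|y_t\|^2=\|\xi\|^{2t}F(\xi/\|\xi\|)$$
for some $F\ge0$. The variable $\|\xi\|^2\sim\chi_m^2$ is independent of $\xi/\|\xi\|$.

Given the direction, the event in (i) confines $\log\|\xi\|^2$ to an interval of length at most $2\log K/t$. By (6) and $m\le2nt$, its probability is at most $\sqrt{n/t}\log K$.

**Proof of (ii).** The growth rate is homogeneous of degree one in $z$. Therefore
$$\log\varrho(z)=\tfrac12\log\frac{\|z\|^2}d+\log\varrho\Bigl(\frac{\sqrt d\,z}{\|z\|}\Bigr),$$
and the two terms are independent. By (6), the first has density at most $\sqrt{d/\pi}\le n$. Since $d=2n^2/v$, the central limit theorem shows that $n$ times the first term converges to $\mathcal N(0,v/4)$. ∎
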